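# Kinodynamic RRT with Random Controls Can Fail to Be Asymptotically Optimal, Even for Controllable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree planner that expands a uniformly chosen node with a random control, for a random time, is asymptotically optimal for Lipschitz systems. Papadopoulos, Kurniawati and Patrikalakis conjectured that the same holds when the node is chosen by the nearest-neighbor rule of RRT. Other papers assert the opposite, citing results that assume a steering function. We disprove the conjecture for the standard planner (Euclidean distance, uniform samples, no pruning) with three planar examples, each with a specified maximum propagation time.

For a smooth system without obstacles, the limiting cost is almost surely suboptimal on an open set of initial states, and its ratio to the optimum can be made arbitrarily large in probability. For a small-time locally controllable system in a square, with samples also drawn behind one wall, the limiting cost is suboptimal with positive probability for every initial state and every open goal away from it. For the double integrator in a convex pentagon, with samples drawn from an enclosing box, it is almost surely suboptimal from one particular initial state. Finally, choosing the node uniformly with probability $p_n\le1/2$ at iteration $n$ restores asymptotic optimality on all Lipschitz problems with open free and goal sets if and only if $\sum p_n/n=\infty$.

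## 1 Introduction

This paper concerns the most common way of planning for a robot that has no steering function. The kinodynamic RRT draws a random state, finds the nearest node of its tree, and applies a random control to that node for a random time. We ask whether the cost of its best solution converges to the optimum.

The answer is often assumed to be known, because the geometric RRT is not asymptotically optimal (Karaman and Frazzoli, 2011). In that algorithm a new edge is steered toward the sample, so edges shrink as the tree fills the space. Under random propagation they do not shrink. If every node is expanded infinitely often, the tree approximates every admissible trajectory. Papadopoulos et al. (2014) proved optimality in this way for uniform node selection, where a node is chosen with probability about $1/n$ and the harmonic series diverges. They conjectured the same for RRT selection, whose average Voronoi cell also has probability about $1/n$.

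We show that the cells that matter can be polynomially smaller than average, so that the corresponding series converges. Our contributions are the following.

- **Almost sure failure by a large factor (Theorem 1).** We give a $C^\infty$ control-affine system in an empty box, with a cost combining time and effort. From an open set of initial states, RRT converges almost surely to a suboptimal cost. The ratio to the optimum tends to infinity in probability as the weight on time tends to zero. This system is not locally controllable.
- **Failure on every query for a controllable system (Theorem 2).** We give a small-time locally controllable Lipschitz system in a square next to an obstacle. For every initial state and every open goal at positive distance from it, RRT misses the minimum time by at least $1/2$ with positive probability.
- **Failure for a linear system (Theorem 3).** For the double integrator in a convex pentagon, RRT is almost surely suboptimal from one particular initial state.
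- **An exact repair (Theorem 4).** Using uniform selection with probability $p_n\le 1/2$ gives optimality on all problems of Section 3 exactly when $\sum p_n/n$ diverges.

Theorems 2 and 3 use the usual convention that samples may fall inside obstacles. Theorem 1 has no obstacles, so it also covers sampling from the free space.

Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 describes the planners. Section 5 contains the analysis and Section 6 discusses its scope. Two geometric estimates are proved in the appendices.

## 2 Related Work

Tree planners based on forward propagation go back to the Expansive Space Tree (Hsu et al., 1997) and the kinodynamic RRT (LaValle and Kuffner, 2001). Kunz and Stilman (2014) showed that RRT with a fixed time step and best-input extension can be incomplete. Kleinbort et al. (2019) proved that the version with random controls and durations, which we study, is probabilistically complete for Lipschitz systems.

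Suboptimality of the geometric RRT was shown by Nechushtan et al. (2010) and by Karaman and Frazzoli (2011). The latter observe that optimality requires infinitely many branches to leave a neighborhood of the root. Our Theorems 2 and 3 use a necessary condition of the same kind. Bera et al. (2017) questioned whether RRT vertices have unbounded degree and related this to optimality. Both Li et al. (2016) and Kleinbort et al. (2019) describe RRT as suboptimal when discussing forward propagation, and refer to the geometric results. We know of no published proof for random propagation.

Optimality of uniform selection is due to Papadopoulos et al. (2014) and Li et al. (2016). In their simulations, which used pruning, Papadopoulos et al. found that RRT selection improved the cost more slowly than uniform selection. They suggested that it undersamples the region near the optimal path. Theorem 1 shows that, without pruning, such undersampling can be permanent.

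Other planners obtain their guarantees by using costs during the search. Examples are SST (Li et al., 2016), search in the state-cost space (Hauser and Zhou, 2016; Kleinbort et al., 2020), label correcting (Paden and Frazzoli, 2016) and dispersive search (Deshpande and How, 2026). Moncton and Frew (2026) describe a "crowding out" effect in sparse planners, where cheap nodes prevent others from being retained. In our examples every collision-free node is retained, and the loss comes from selection alone.

## 3 Problem Definition

The state space $S\subset\mathbb R^d$ and the control space $U\subset\mathbb R^m$ are compact boxes. A measurable control function $\phi:[0,t_f]\to U$ produces a path $\gamma$ through

$$\dot\gamma(t)=f(\gamma(t),\phi(t)),\qquad \gamma(0)=q_0. \tag{1}$$

Its cost is $D(\phi)=\int_0^{t_f}g(\gamma,\phi)\,dt$. We assume that $f$ and $g>0$ are Lipschitz continuous, that $S_{\rm goal}\subset S_{\rm free}\subset S$ are open sets, and that $q_0\in S_{\rm free}$.

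A control function is *admissible* if its path stays in $S_{\rm free}$ and ends in $S_{\rm goal}$. Since these sets are open, every admissible path has positive clearance. We assume that one exists, and write $D^*$ for the infimum of the admissible costs.

## 4 Planners that Sample the Control Space

Fix a maximum propagation time $T$. The tree starts from the root $q_0$, and each iteration performs the following steps.

**Algorithm 1 (RRT with random propagation).**

1. Draw $z\in S$, $u\in U$ and $\tau\in[0,T]$ independently and uniformly.
2. Select the node $q$ nearest to $z$ in Euclidean distance, breaking ties by age.
3. Integrate (1) from $q$ with the constant control $u$ for time $\tau$.
4. If the path stays in $S_{\rm free}$, add its endpoint as a child of $q$.

The *mixed planner* with schedule $(p_n)$ differs only in step 2. At iteration $n$, with probability $p_n$, it selects a node uniformly at random instead.

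Let $D_n$ be the least cost of an admissible branch from the root after $n$ iterations, and let $D_\infty=\lim D_n$. Our results hold whether or not a branch may stop in the middle of an edge. A planner is *asymptotically optimal* on a problem if $D_\infty=D^*$ almost surely.

## 5 Analysis

We first collect some facts about Voronoi cells in the plane. We then treat the three systems in turn, and end with the mixed planner.

The positive constants $c,C$ may change from line to line. They may depend on the problem, including $q_0$, but not on $n$ or on the current tree. *Overwhelming probability* means probability $1-O(n^{-k})$ for every $k$.

Two probabilistic facts are used throughout.

- Suppose each of $n$ iterations succeeds with conditional probability at least $p$ as long as some condition holds. Then the probability that the condition holds throughout and no iteration succeeds is at most $e^{-pn}$.
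- *Lévy's lemma* (Williams, 1991, Theorem 12.15). For events $A_i$ adapted to a filtration $(\mathcal F_i)$, put $X_n=\sum_{i\le n}1_{A_i}$ and $P_n=\sum_{i\le n}\Pr(A_i\mid\mathcal F_{i-1})$. Almost surely, $X_\infty<\infty$ if $P_\infty<\infty$, and $X_n/P_n\to1$ otherwise.

### 5.1 Cells and Coverage

**Definition 1.** The *cell* of a node is the set of samples that select it. The *weight* of a set of nodes is the total area of their cells divided by the area of $S$. A region $Q$ is *fed* if every further iteration, given the past, inserts a node in any measurable $A\subset Q$ with probability at least $c|A|$. Here $|A|$ is area, or length if $Q$ is a segment.

The first lemma is the completeness argument of Kleinbort et al. (2019).

**Lemma 1.** (i) If a disc $B(q,\rho)\subset S$ contains a node, then every sample in it selects a node of $B(q,3\rho)$.

(ii) If a piecewise constant control leads from $q_0$ to $q$ without collision, then almost surely every neighborhood of $q$ eventually contains a node.

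*Proof.* Part (i) is the triangle inequality. For (ii), use induction on the number of pieces, each taken shorter than $T$. Let the last piece start at $q^-$. For small $\rho$, a set of pairs $(u,\tau)$ of positive measure carries every state of $B(q^-,3\rho)$ into the given neighborhood without collision. Once $B(q^-,\rho)$ contains a node, part (i) gives each iteration a fixed positive probability of success. ∎

**Lemma 2.** Let an axis-parallel rectangle $Q$ be fed, and fix $\kappa>0$. After $n$ further iterations, with overwhelming probability, every axis-parallel rectangle in $Q$ of area at least $\kappa n^{-0.99}$ contains a node. The same holds for intervals of that length in a fed segment.

*Proof.* Both sides of such a rectangle are at least $cn^{-0.99}$. For large $n$ it therefore contains a *grid rectangle*, with corners in $n^{-1}\mathbb Z^2$, of at least half its area. There are $O(n^4)$ such grid rectangles, and each stays empty with probability at most $\exp(-cn^{0.01})$. Intervals are treated in the same way. ∎

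**Lemma 3.** Suppose a node $q$ has other nodes on its horizontal line, within distance $r$ on both sides. Suppose also that every axis-parallel square of side $h$ in $B(q,2h)$ contains a node. Then the cell of $q$ has area at most $2rh$.

*Proof.* The two neighbors confine the cell to a vertical strip of width $r$. If $z$ selects $q$, the open disc $B(z,|z-q|)$ contains no node. If $|z-q|>h$, this disc contains a disc of radius $h$ with $q$ on its boundary, and hence a square of side $h$ in $B(q,2h)$. So the cell lies within distance $h$ of $q$. ∎

### 5.2 A Smooth System without Obstacles

Choose $C^\infty$ functions $\alpha,\beta:\mathbb R\to[0,1]$ such that

- $\alpha=1$ for $x\le1$ and $\alpha=0$ for $x\ge2$;
- $\beta=0$ for $x\le7$ and $\beta=1$ for $x\ge8$.

Consider

$$\dot x=u_1+\alpha(x),\qquad \dot y=\beta(x)u_2,\qquad D=\int(u_1^2+u_2^2+a^2)\,dt, \tag{2}$$

with $U=[-1,1]^2$, $T=10$ and $0<a\le1/100$. The free set is the interior of $S=[-1,11]\times[-2,2]$, and the goal is its part with $x>6$. Let $q_0=(x_0,y_0)\in(0,1)\times(-1,1)$.

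The constant control $(a,0)$ shows that $D^*\le12a$. Moreover,

$$u_1^2+a^2\ge2\dot x\big(\sqrt{\alpha^2+a^2}-\alpha\big),$$

with equality when $\dot x=\sqrt{\alpha^2+a^2}$. The optimal control to the boundary of the goal is therefore smooth, as Papadopoulos et al. (2014) require.

A cheap path crosses the segment $[3,6]\times\{y_0\}$ slowly, using many edges. We call this segment the *lane*. We will see that children of the root fill the lane, while nodes returning from $x>7$ press on it from above and below.

**Lemma 4.** Almost surely, only finitely many lane nodes have their three nearest ancestors in the lane.

*Proof.* We have $\dot x\ge0$ for $x\le1$, and $y$ changes only for $x>7$. So almost surely every node with $x<1$, other than the root, lies on the line $y=y_0$ to the right of the root. The cell of the root thus always contains its left half-disc of radius $(1-x_0)/2$.

For $u_1\in[0.9,1]$, a move from the root passes through $[2,7]\times\{y_0\}$ before time $T$, at speed at most $1$. Hence this segment is fed.

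By Lemma 1, from an almost surely finite time on, the nodes within $0.3$ of $(9.5,y_0)$ have weight at least $c$. Let $(x',y')$ be such a node and let $u_1\in[-1,-0.9]$. A move that ends with $2\le x\le7$ ends at

$$\Big(x'+u_1\tau,\ \ y'+\frac{u_2}{|u_1|}\int_7^{x'}\beta\Big),$$

where the integral lies in $[1.2,2.8]$. This point has density at least $c$ on $[2,7]\times[y_0-\frac12,y_0+\frac12]$. Both coordinates are monotone along the move, so there is no collision. This rectangle is therefore fed.

Now apply Lemma 2, the Borel–Cantelli lemma, and Lemma 3 with $r=Cn^{-0.99}$ and $h=Cn^{-0.495}$. Almost surely, for all large $n$, every lane node has weight at most $n^{-1.4}$.

Let $N_k(n)$ count the lane nodes at time $n$ whose $k$ nearest ancestors are lane nodes. For large $n$, the next iteration increases $N_{k+1}$ with conditional probability at most $N_k(n)n^{-1.4}$. Starting from $N_0(n)\le n$, Lévy's lemma gives in turn

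$$N_1(n)=O(n^{0.6}),\qquad N_2(n)=O(n^{0.2}),\qquad N_3(n)=O(1)$$

almost surely, with random implied constants. ∎

**Theorem 1.** For problem (2) and every $q_0\in(0,1)\times(-1,1)$, Algorithm 1 satisfies $D_\infty>D^*$ almost surely. Moreover, for every $M$,

$$\lim_{a\to0}\Pr(D_\infty>MD^*)=1.$$

*Proof.* On an admissible branch, let $t_1$ be the first time at which $x=6$, and let $t_0$ be the last earlier time at which $x=3$. Suppose the branch passes $k$ nodes during $(t_0,t_1)$. They are consecutive lane nodes, and $t_1-t_0\le10(k+1)$. Since $\int_{t_0}^{t_1}u_1\,dt=3$, the Cauchy–Schwarz inequality gives

$$D\ge\frac{9}{10(k+1)}. \tag{3}$$

We have $k\le N_3(\infty)+3$, which is finite by Lemma 4. The tree does not depend on $a$, so (3) bounds $D_\infty$ below by a positive random variable that does not depend on $a$. Since $D^*\le12a$, the limit follows.

Now fix $a\le1/100$. Branches with $k\le3$ cost at least $9/40>12a\ge D^*$. Every branch with $k\ge4$ passes through one of the finitely many nodes of Lemma 4, and so begins with one of finitely many edges $(u,\tau)$.

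Setting the second control to zero along such a branch keeps it admissible. The branch lasts longer than one time unit, so this saves at least $u_2^2\min(\tau,1)$. Almost surely this amount is positive for each of the finitely many first edges. Hence the costs of these branches are also bounded away from $D^*$. ∎

### 5.3 A Locally Controllable System

The previous system cannot move sideways near the lane. One might expect local controllability to restore the conjecture, at least for typical initial states. The next example shows that it does not. Let

$$\dot x=u_1|u_1|,\qquad \dot y=u_2\max\{0,-u_1-\tfrac12\}, \tag{4}$$

with $U=[-1,1]^2$, $T=1$, $S=[-1,1]\times[0,1]$ and $S_{\rm free}=(0,1)^2$. The cost is time. This vehicle can steer only when it moves left fast enough. Its edges are straight segments, so an edge is collision-free exactly when its endpoint is free.

The velocities include $(1,0)$ and $(-1,\pm\frac12)$, whose convex hull contains the disc of radius $1/5$ about the origin. By alternating among them, any two free states $q,q'$ can be joined in time at most $5|q-q'|$, staying arbitrarily close to the segment between them. The system is thus small-time locally controllable. In particular it meets the accessibility assumption of Li et al. (2016).

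The proof rests on a feedback loop. Horizontal moves keep some nodes exactly on the line through the root. The one nearest the wall $x=0$ collects samples from inside the obstacle. It uses them both to move closer to the wall and to send children back along the line, where they crowd the root. We show that this loop can continue forever.

**Notation.** Translate $y$ so that $q_0=(x_0,0)$. We call $x$ the *depth* of a node $(x,y)$. Nodes with $y=0$ are *axis nodes*, and the axis node of least depth is the *tip*. A move is *steered* if $u_1<-1/2$, and *horizontal* otherwise. A steered move has $\dot x\le-1/4$ and $|\dot y|\le|\dot x|/2$.

Choose $\kappa>0$ with $x_1:=1-4\kappa>\max(x_0,1/2)$. Choose $0<\eta\le\kappa/16$ such that $3\eta$ is less than the distance from the axis to the top and bottom of $S$. Put

$$q_f=(1-2\kappa,0),\qquad Q=(0,x_1]\times[-\eta,\eta].$$

**Lemma 5.** A random move from a node of depth $x$ has the following properties.

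1. It is steered and collision-free with probability at most $x$.
2. If $x\le1/4$, it is horizontal and ends at a depth in $(0,x/2)$ with probability at least $c\sqrt x$.
3. It is horizontal and ends at a depth in a given interval $I\subset(x,x_1]$ with probability at least $c|I|$.
4. If the node is within $3\eta$ of $q_f$, its endpoint has density at least $c$ on $Q$.

*Proof.* The first event requires $u_1<-1/2$ and $\tau\le4x$. For the second, take $-\sqrt x<u_1<-\sqrt{3x/4}$ and $\tau>2/3$. For the third, take $u_1\ge\sqrt{x_1}$; the suitable durations then have measure at least $|I|$.

For the fourth, the required displacement has $-\Delta x\in[\kappa,1-\kappa]$ and $|\Delta y|\le\kappa/4$. For each $u_1\in[-1,-1+\kappa/2]$, the map

$$(\tau,u_2)\mapsto\big(-u_1^2\tau,\ u_2(|u_1|-\tfrac12)\tau\big)$$

covers all these displacements and has Jacobian at most $1$ in absolute value. ∎

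For an integer $n$, define the scales

$$s=n^{-0.48},\qquad h=n^{-0.495},\qquad r=n^{-0.51},\qquad w=n^{-0.6}.$$

We write $s',h',r',w'$ for their values at $2n$. In the following definition $n$ is only a scale and need not equal the iteration count.

**Definition 2.** A tree is *$n$-locked* if

- (a) it has a node within $\eta$ of $q_f$, and every axis-parallel rectangle in $Q$ of area at least $h^2$ contains a node;
- (b) it has no off-axis node in $(0,w]\times[-s,s]$;
- (c) its tip has depth at most $s^2/100$;
- (d) it has axis nodes with depths in both $(x_0-r,x_0)$ and $(x_0,x_0+r)$.

Properties (a), (c) and (d) survive the addition of nodes. The main estimate, proved in Appendix A, is that (b) survives on a slightly smaller box.

**Lemma 6.** Let $n$ be large and let the tree be $n$-locked. With probability at least $1-Cn^{-0.02}$, no off-axis node enters $(0,w']\times[-s',s']$ during the next $n$ iterations.

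**Lemma 7.** Let $n$ be large and let the tree be $n$-locked. With probability at least $1-Cn^{-0.005}$, the root is not selected during the next $n$ iterations and the resulting tree is $2n$-locked.

*Proof.* By (a), (d) and Lemma 3, the root has weight at most $Crh=Cn^{-1.005}$ throughout. The probability that it is selected is therefore at most $Cn^{-0.005}$.

By Lemmas 1(i) and 5(4), $Q$ is fed. Lemma 2 then gives (a) at scale $2n$, and Lemma 6 gives (b).

Suppose the box of Lemma 6 contains no off-axis node. Consider a sample $(-t,y')$ with $1/2\le t\le1$ and $|y'|\le s/8$. Its squared distance is

- at most $t^2+s^2/20$ to the tip;
- at least $t^2+(3s/8)^2$ to any node with $|y|>s'$, since $s'\ge s/2$;
- at least $t^2+w'$ to any node of depth greater than $w'$.

For large $n$ we have $w'>s^2$, and the other axis nodes are farther away than the tip. So the sample selects the tip, which thus has weight at least $cs$.

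Halving the depth of the tip establishes (c) at scale $2n$, because $s'^2\ge s^2/2$. Until that property holds, Lemma 5(2) gives each iteration probability at least $cs^2=cn^{-0.96}$ of doing so. By Lemma 5(3), each of the two intervals required by (d) at scale $2n$ is hit with probability at least $csr=cn^{-0.99}$ per iteration. Hence (c) or (d) fails only on the exceptional event of Lemma 6, or on a further event of probability $O(\exp(-cn^{0.01}))$. ∎

**Theorem 2.** For system (4), let $q_0\in(0,1)^2$ be arbitrary. Let $S_{\rm goal}\subset(0,1)^2$ be any nonempty open set at positive distance from $q_0$. With positive probability, Algorithm 1 selects the root only in its first iteration, and

$$D_\infty\ge D^*+\tfrac12 .$$

*Proof.* Fix $n$ so large that the failure probabilities in Lemma 7, at scales $n,2n,4n,\dots$, sum to less than $1/2$. We describe a finite initial run, of positive probability, that produces an $n$-locked tree. Distinct nodes have cells of positive area. For finitely many iterations we may therefore prescribe the selected node, together with a set of moves of positive probability.

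Let the first move have $\tau>3/4$ and a very small $u_1>0$. Choose it so that the edge is collision-free, avoids the goal, and has length less than $1/20$. Do not select the root again.

Horizontal moves from this child and its descendants can reach any open interval of the axis. Use them to obtain (c), (d) and a node within $\eta$ of $q_f$.

From that node, Lemma 5(4) lets us place a child in any subset of $Q$ of positive area. The grid rectangles in the proof of Lemma 2 have area at least $h^2/2$. For large $n$ this exceeds the area $2sw$ of the box in (b). So we can place a node in each grid rectangle outside that box. The tree is now $n$-locked.

By Lemma 7, with conditional probability at least $1/2$ the root is never selected again. Every admissible branch then contains the whole first edge, which lasts more than $3/4$. Its endpoints can be joined in time at most $1/4$. Every admissible branch therefore costs at least $D^*+1/2$. ∎

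### 5.4 The Double Integrator

Neither system above is analytic. We now take the linear system

$$\dot x=v,\qquad\dot v=u\in[-1,1], \tag{5}$$

with $T=4$, $S=[-4,4]\times[-3,3]$ and

$$S_{\rm free}=\{|x|<4,\ -3<v<1-|x|/4\}.$$

The initial state is $q_0=(0,-1)$, the goal is the part of $S_{\rm free}$ with $v<-2$, and the cost is time. Then $D^*=1$, approached by the constant control $u=-1$.

A move from $(x,v)$ to $(x',v')$, with $x'\ne x$, has

$$\tau=\frac{2(x'-x)}{v+v'},\qquad u=\frac{v'-v}{\tau}. \tag{6}$$

The Jacobian of $(u,\tau)\mapsto(x',v')$ has absolute value $|x'-x|$. So wherever (6) gives $0<\tau\le4$ and $|u|\le1$, the endpoint of a random move has density

$$\frac1{8|x'-x|}. \tag{7}$$

This density is large near the parent, and also near its mirror image $(x,-v)$. The root is the mirror image of the corner $q_c=(0,1)$ of the free set. Appendix B shows that the tree approaches this corner faster than the typical spacing $n^{-1/2}$.

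**Lemma 8.** Almost surely, for all large $n$, the nodes within distance $C_1n^{-0.55}$ of $q_c$ have weight at least $c$. Here $C_1$ is a constant.

**Theorem 3.** For problem (5), Algorithm 1 almost surely selects the root only finitely often, and $D_\infty>D^*$ almost surely.

*Proof.* Let $\lambda=100C_1n^{-0.55}$. Consider the four discs of radius $\lambda/100$ centered at

$$q_0\pm\lambda(\tfrac54,1),\qquad q_0\pm\lambda(\tfrac74,1).$$

Take a parent within $\lambda/100$ of $q_c$ and an endpoint in one of these discs. For large $n$, (6) gives $\tau\in[2.4,3.7]$ and $u\in[-1,-\frac12]$. Along the move we have $|x|,|v|<2$, and $v+|x|/4$ decreases. The move is therefore collision-free.

By Lemma 8 and (7), for large $n$, each iteration between $n$ and $2n$ hits each disc with conditional probability at least $c\lambda$. By the Borel–Cantelli lemma, almost surely all four discs contain nodes at time $2n$, for all large $n$.

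The convex hull of four such nodes contains $B(q_0,\lambda/10)$. So for each unit vector $e$ there is a node $q$ with $\langle q-q_0,e\rangle\ge\lambda/10$ and $|q-q_0|\le3\lambda$. This node is nearer than the root to $q_0+te$ whenever $t>45\lambda$. The weight of the root is thus $O(n^{-1.1})$, and by Lévy's lemma it is selected finitely often.

A branch that begins with an edge $(u,\tau)$ satisfies

$$v(t)\ge-1-t+(1+u)\min(\tau,t).$$

It needs time at least $1+(1+u)\min(\tau,1)$ to reach the goal. Almost surely this exceeds $1$ for each of the finitely many first edges. ∎

### 5.5 Different Sampling Strategies

We can now determine how much uniform selection must be added to RRT. The sufficiency part below is the harmonic-series argument of Papadopoulos et al. (2014) and Li et al. (2016). The necessity part rests on Theorem 3.

**Theorem 4.** Let $0\le p_n\le1/2$. The mixed planner is asymptotically optimal on every problem of Section 3, for every $T>0$, if and only if $\sum p_n/n=\infty$. If the series converges, the planner is almost surely suboptimal on problem (5).

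*Proof.* Suppose the series diverges. At iteration $n$ each existing node is selected with probability at least $p_n/n$. Fix a countable base of nonempty relatively open subsets of $U\times[0,T]$. By Lévy's lemma, almost surely every node is expanded with a pair from every basic set.

Fix $\epsilon>0$. Piecewise constant controls are dense in $L^1$, and by Grönwall's inequality the path and the cost depend continuously on the control. The free and goal sets are open. So there are basic sets $B_1,\dots,B_k$ such that every sequence of moves in $B_1\times\dots\times B_k$ is admissible and costs less than $D^*+\epsilon$. By induction on the number of moves, the tree eventually contains such a branch.

Now suppose the series converges, and consider problem (5). The bound on the cell of the root, including Lemma 8, uses only lower bounds on insertion probabilities. These lose at most a factor of $2$ under mixing, so the root still has Voronoi weight $O(n^{-1.1})$.

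Appendix B also shows that a fixed region is eventually fed. Hence the tree almost surely has at least $cn$ nodes for all large $n$. The root is then selected with conditional probability $O(n^{-1.1}+p_n/n)$, which is summable. The last paragraph of the proof of Theorem 3 applies unchanged. ∎

For large $n$, the schedule $p_n=1/\log n$ is thus sufficient, while $p_n=1/\log^2n$ is not.

## 6 Summary and Discussion

RRT with random controls and durations does not share the general optimality guarantee of uniform selection. Smoothness, local controllability and linearity are each insufficient to restore it. Under local controllability, excluding a null set of initial states is insufficient as well. In every example, nodes with large cells send children to one place so often that the cells there become summably small. A vanishing fraction of uniform selections removes the problem.

These are counterexamples, and they do not show that RRT is suboptimal for every system. In each of them a single edge can cross a substantial part of the domain. The probability in Theorem 2 may be very small, and Theorem 3 concerns one initial state. We have not analyzed planners that prune or that use costs in selection. We also leave open whether an analytic controllable system can fail on an open set of initial states.

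## Appendix A: Probability that an Off-axis Node Reaches the Protected Box

We prove Lemma 6. The probability estimates use only properties (a) and (c), so they hold at each of the $n$ iterations. Put $Q_0=(0,\frac12]\times[-\frac\eta2,\frac\eta2]$.

**Samples that select a node of $Q_0$.** Let $z$ select $q=(x,y)\in Q_0$, and put $R=|z-q|$. The convex set $B(z,R)\cap\{x>0\}$ contains no node and has $q$ in its closure. A contraction toward $q$ by a fixed ratio maps this set into its own intersection with $Q$. By (a), every axis-parallel rectangle in the set therefore has area at most $Ch^2\le Cs^2$.

If the first coordinate of $z$ is nonnegative, the set contains a square of side $R/2$. Hence

$$|z-q|\le Cs. \tag{8}$$

Otherwise $z=(-t,y')$ with $0<t\le1$, and we call $z$ an *obstacle sample*. The set is then a circular cap of depth $e=R-t$ and half-height $\ell=\sqrt{e(2t+e)}\ge e$. It contains an axis-parallel rectangle of area $e\ell/2$, so $e\ell\le Cs^2$. It follows that $e\le Cs$ and $\ell^3\le Cs^2(t+s)$. Since $x\le e$ and $|y-y'|\le\ell$,

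$$x\le Cs,\qquad |y-y'|\le Cs^{2/3}(t+s)^{1/3}. \tag{9}$$

We draw two consequences.

**(W1)** *The nodes in $(0,w]\times[-2s,2s]$ have total weight at most $Cs^{2/3}$.* By (8) and (9), their cells lie in a horizontal strip of that width.

**(W2)** *The obstacle samples that select a node of $Q_0$ with $x>w'$ and $|y|\le s+x$ have total area at most $Cs^4w^{-2}$.*

To see this, note that (9) gives $|y|\le Cs$ and $|y'|\le Cs^{2/3}(t+s)^{1/3}$. Let the tip be $(\delta,0)$, so that $\delta\le x/2$ by (c). Since $z$ selects $q$,

$$(t+x)^2+(y-y')^2\le(t+\delta)^2+y'^2.$$

This implies $tx\le2|y||y'|$, and so $tw\le Cs^{5/3}(t+s)^{1/3}$. As $s\ge w$, we obtain

$$t\le Cs^{5/2}w^{-3/2},\qquad |y'|\le Cs^{3/2}w^{-1/2}.$$

The product of these bounds gives (W2).

Now put $W=(0,w']\times[-s,s]$. We bound the probabilities of three events.

**Event $E_1$: a node is born in $W$ from a parent of depth greater than $w'$.** Such a move has $u_1<0$. Write $\nu=u_1^2$ for its horizontal speed and $f(u)$ for its velocity. The parent $q=(x,y)$ satisfies $|y|\le s+x/2$. It also lies within $2s$ of the segment $\{-tf(u):0\le t\le1\}$, whose length is at most $2\nu$.

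Given $q$ and $u$, the duration is suitable with probability at most $\min(1,w/\nu)$. The mean of this quantity over $u$ is at most $2\sqrt w$. There are three cases.

1. *The parent is in $Q_0$ and $z$ is not an obstacle sample.* Given $u$, (8) confines $z$ to a set of area at most $Cs(\nu+s)$. The contribution is at most $C(sw+s^2\sqrt w)$.

2. *The parent is in $Q_0$ and $z$ is an obstacle sample.* By (W2), the contribution is at most $Cs^4w^{-3/2}$.

3. *The parent is outside $Q_0$.* Then $x\ge\eta/2$. The move is steered, since a leftward horizontal move has length at most $1/4$ and would start in $Q_0$. Its slope must lie in an interval of length $Cs$ determined by $q$. Given $u_1$, the slope is uniform on an interval of length at least $2(|u_1|-\frac12)$. Integrating over $u_1$, the slope is suitable with probability at most $Cs\log n$. The duration is then suitable with probability at most $4w$, so the contribution is at most $Csw\log n$.

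The largest term is $s^4w^{-3/2}=n^{-1.02}$. Summing over $n$ iterations gives $\Pr(E_1)\le Cn^{-0.02}$.

**Event $E_2$: a collision-free steered move starts at an axis node of depth at most $w'$.** For the tip, (W1), (c) and Lemma 5(1) give probability at most $Cs^{8/3}$ per iteration. No obstacle sample selects any other axis node. By (8), the other axis nodes in question have total weight at most $Cs^2$, so they contribute at most $Cs^2w$. Hence $\Pr(E_2)\le Cn^{-0.28}$.

**Event $E_3$: nodes creep along the wall.** Let $\Sigma$ be the sum of $|\Delta y|$ over all collision-free moves, among the $n$ iterations, that start in $(0,w']\times[-2s,2s]$. Each term is at most $w$. By (W1) and Lemma 5(1),

$$\mathbb E\,\Sigma\le Cn\,s^{2/3}w^2=Cn^{-0.52}.$$

Let $E_3=\{\Sigma\ge s-s'\}$. Markov's inequality gives $\Pr(E_3)\le Cn^{-0.04}$.

**Conclusion.** Suppose none of the three events occurs, and let $q=(x,y)$ be an off-axis node in $W$. By (b), every such node was born during the $n$ iterations. Its parent has depth at most $w'$ because $E_1$ fails, and is off the axis because $E_2$ fails.

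Follow the ancestors of $q$ back to the first one outside $W$. That ancestor has depth at most $w'$, and its distance from the axis lies in $(s,2s]$. All moves leading from it to $q$ are counted in $\Sigma$. Therefore $|y|>s-\Sigma>s'$, which proves Lemma 6. ∎

## Appendix B: Rate of Approach to the Corner for the Double Integrator

We prove Lemma 8.

**Feeding the corner.** The move $(u,\tau)=(\frac34,\frac43)$ leads from $q_0$ to $q_f=(-\frac23,0)$ without collision, and the same move leads from $q_f$ to $q_c$. Along any move close to the second one, $v+|x|/4$ increases. Such a move is therefore collision-free whenever its endpoint is free. By Lemma 1, (6) and (7), the free part of a fixed neighborhood of $q_c$ is fed from an almost surely finite time on.

**Local coordinates.** Write $q=q_c+\xi e_1+\zeta e_2$, where

$$e_1=(-4,-1)/\sqrt{17},\qquad e_2=(1,-4)/\sqrt{17}.$$

Thus $e_1$ points along the left side of the corner and $e_2$ is its inward normal. The two sides impose $\zeta>0$ and $\xi>-15\zeta/8$.

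For $0<\epsilon\le1/16$, let $Z_\epsilon$ be the set of samples $z=q_c-\sigma e_1-te_2$ with $\sigma\in[\epsilon,2\epsilon]$ and $t\in[\frac12,1]$. It has probability $c\epsilon$. For $z\in Z_\epsilon$ and every free $q$,

$$|z-q|^2-|z-q_c|^2=2\sigma\xi+2t\zeta+\xi^2+\zeta^2\ \ge\ 2\epsilon\max(\xi,0)+\zeta/2. \tag{10}$$

Put $\rho=n^{-0.55}$ and $\ell=\rho^{2/3}$.

**Reaching the left side.** The rectangle $\{0<\xi<\ell,\ 0<\zeta<\rho\}$ is fed and has area $\rho^{5/3}=n^{-11/12}$. With overwhelming probability it receives a node within $n$ iterations.

Take $\epsilon=\rho^{1/3}$. For that node, the left side of (10) is at most $7\rho$. From then on, every sample in $Z_\epsilon$ selects a node with

$$0<\zeta\le14\rho,\qquad -28\rho\le\xi\le4\ell .$$

**Reaching the corner.** Fix a large constant $M$. If the selected node has $\xi\le M\rho$, it is already within $C\rho$ of $q_c$. Otherwise consider endpoints in the rectangle

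$$A=\{\rho<\xi'<2\rho,\ \ \rho/2<\zeta'<\rho\}.$$

The displacement is $-\xi e_1+O(\xi/M)$. So (6) gives $0<\tau\le C\ell$ and $u=\frac14+O(1/M+\ell)$, which is an allowed move.

Along this move $x$ increases and stays negative, so only the left side can be hit. The coordinate $\zeta$ is a quadratic function of time with bounded second derivative. At time $\theta\tau$, for $0<\theta\le1$, it is at least $\theta(\rho/2-C\ell^2)$, which is positive for large $n$. The move is therefore collision-free.

By (7), a random move from this node lands in $A$ with probability at least $c\rho^2/\ell$. Until a node lies within $C\rho$ of $q_c$, each iteration thus produces one with probability at least

$$c\epsilon\rho^2/\ell=c\rho^{5/3}.$$

With overwhelming probability this happens within $n$ further iterations.

**Conclusion.** By the Borel–Cantelli lemma, almost surely the tree at time $n$ has a node within $Cn^{-0.55}$ of $q_c$ for all large $n$. Apply (10) with $\epsilon=1/16$. Its right side is then at least $c|q-q_c|$ for every free $q$, while its left side is at most $Cn^{-0.55}$ for the node just found. So every sample in $Z_{1/16}$ selects a node within $C_1n^{-0.55}$ of $q_c$. This proves Lemma 8. ∎

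## References

Bera, T., Ghose, D., and Suresh, S. (2017). Asymptotic optimality of rapidly exploring random tree. arXiv:1707.03976.

Deshpande, S. A. and How, J. P. (2026). Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314.

Hauser, K. and Zhou, Y. (2016). Asymptotically optimal planning by feasible kinodynamic planning in a state-cost space. *IEEE Transactions on Robotics*, 32(6).

Hsu, D., Latombe, J.-C., and Motwani, R. (1997). Path planning in expansive configuration spaces. In *IEEE International Conference on Robotics and Automation*.

Karaman, S. and Frazzoli, E. (2011). Sampling-based algorithms for optimal motion planning. *International Journal of Robotics Research*, 30(7):846–894.

Kleinbort, M., Solovey, K., Littlefield, Z., Bekris, K. E., and Halperin, D. (2019). Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. *IEEE Robotics and Automation Letters*. arXiv:1809.07051.

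Kleinbort, M., Granados, E., Solovey, K., Bonalli, R., Bekris, K. E., and Halperin, D. (2020). Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space. In *IEEE International Conference on Robotics and Automation*. arXiv:1909.05569.

Kunz, T. and Stilman, M. (2014). Kinodynamic RRTs with fixed time step and best-input extension are not probabilistically complete. In *Workshop on the Algorithmic Foundations of Robotics*.

LaValle, S. M. and Kuffner, J. J. (2001). Randomized kinodynamic planning. *International Journal of Robotics Research*, 20(5):378–400.

Li, Y., Littlefield, Z., and Bekris, K. E. (2016). Asymptotically optimal sampling-based kinodynamic planning. *International Journal of Robotics Research*, 35(5). arXiv:1407.2896.

Moncton, M. and Frew, E. (2026). Achieving asymptotic near-optimality without δ-similarity. arXiv:2609.04464.

Nechushtan, O., Raveh, B., and Halperin, D. (2010). Sampling-diagram automata: a tool for analyzing path quality in tree planners. In *Workshop on the Algorithmic Foundations of Robotics*.

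Paden, B. and Frazzoli, E. (2016). A generalized label correcting method for optimal kinodynamic motion planning. arXiv:1607.06966.

Papadopoulos, G., Kurniawati, H., and Patrikalakis, N. M. (2014). Analysis of asymptotically optimal sampling-based motion planning algorithms for Lipschitz continuous dynamical systems. arXiv:1405.2872.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
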